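\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithmic,algorithm}
\usepackage{enumitem}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\title{An $\Omega(n\log\log n)$ lower bound for min/max median selection\\ and for monotone majority circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Projection operators with a sum constraint run in linear time once sorting is replaced by median selection. We prove that, without branching, the median of $n$ numbers takes $\Omega(n\log\log n)$ min and max operations, even when intermediate results can be reused freely. Equivalently, monotone Boolean circuits for majority have superlinear size. The previous lower bounds were linear. The proof is elementary and self-contained.
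\end{abstract}

\section{The problem}
Our starting point is the projection operator
\begin{align}\label{e:proj}
\min_{\x} & \quad \frac12\|\x-\y\|^2+\sum_{i=1}^n d_i|x_i|,\\
\text{s.t.} & \quad \x^\top\1=1, \nonumber
\end{align}
with $\y\in\bbR^n$ and weights $d_i\ge0$. It is the proximal step for local coordinate coding \citep{Yu09}. \citet{Wang15} evaluates it in $\calO(n\log n)$ time by sorting the breakpoints $y_i\pm d_i$ into a sequence $z_1\le\dots\le z_{2n}$ and locating the Lagrange multiplier $\alpha$ in that sequence; see \citet{Li25} for a general affine constraint. Only the sort takes superlinear time. The classical way to avoid it is to bisect at the median breakpoint \citep{Brucker84}, because one median is cheaper than the whole sequence \citep{Blum73}.

The two methods differ in another respect. Sorting can be done by a fixed list of $\calO(n\log n)$ min and max operations \citep{AKS83}, whereas linear-time selection branches on the data. We ask whether a fixed list of $\calO(n)$ such operations can produce the single middle entry $z_n$.

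A \emph{min/max circuit} is a sequence of gates, each taking the minimum or the maximum of two inputs or earlier gates. Its size is the number of gates. The depth is unrestricted, and each value may be used any number of times. On inputs in $\{0,1\}$ the gates are AND and OR, and the median is the majority function. Our question is therefore the old one of whether majority has monotone Boolean circuits of linear size. The answer is no. All logarithms are to base $2$.

\begin{thm}\label{t:main}
Let $n$ be sufficiently large and let $\sqrt n\le k\le n+1-\sqrt n$. Every monotone Boolean circuit of fan-in two that decides whether at least $k$ of its $n$ inputs equal $1$ has more than
\[
n\left\lfloor \tfrac1{500}\log\log n\right\rfloor
\]
gates. The same holds for every min/max circuit that returns the $k$-th largest of $n$ real numbers.
\end{thm}

Taking $d_1=\dots=d_n=0$ shows that $z_n$ needs $\Omega(n\log\log n)$ gates. If bounds on the variables are added to \eqref{e:proj}, the lower bound applies to the multiplier itself, even when monotone arithmetic is allowed (Corollary~\ref{c:proj}). We do not close the gap to the upper bound $\calO(n\log n)$, and the theorem does not cover circuits with subtraction or negation.

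\begin{rmk}
The earlier lower bounds for monotone majority circuits that we know of are all linear: about $3.5n$ \citep{Dunne84}, and about $4n$ in an unpublished manuscript of \citet{Long86}. See \citet[Chapter~6]{Wegener87} for background. Bounds of order $n\log n$ are known in two related settings. \citet{Alekseev69} proved one for selection by comparator networks, in which values cannot be copied \citep[see][Section~5.3.4]{Knuth98}. \citet{Lamagna74} and \citet{Pippenger76} proved such bounds for monotone circuits with many outputs, such as those that sort or merge. The arguments rely on the absence of copying and on the number of outputs, respectively.

Relaxed versions of the problem are easier. With negation, majority has linear-size circuits, and selection among binary words has circuits of almost linear size \citep{Asharov20}. Monotone circuits of linear size can decide majority when the margin is a constant fraction of $n$ \citep{Hoory06}. ReLU networks, which \citet{Hertrich21} study as a model of computation without branching, can approximate the median in mean square with linear size \citep{Dutta26}.
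\end{rmk}

\section{The solution}
It suffices to prove the Boolean statement. By duality (exchanging AND and OR) we may assume $\sqrt n\le k\le(n+1)/2$. The \emph{nodes} of the circuit are the inputs $1,\dots,n$ and the gates $g_1,\dots,g_N$, listed in topological order, with output $g_N$. We use only that each gate is a monotone Boolean function of at most two earlier nodes, its \emph{predecessors}. In particular there are at most $2N$ wires. Write $[i]=\{1,\dots,i\}$, and for $S\subseteq[n]$ let $v(S)$ be the value of node $v$ when exactly the inputs in $S$ equal $1$.

Set
\begin{equation}
c=\left\lfloor\tfrac1{500}\log\log n\right\rfloor,\qquad r=20c,\qquad L=11c\,2^r,\qquad b=\lfloor n/40\rfloor,\qquad h=\left\lceil 2^{\sqrt{\log n}}\right\rceil,
\end{equation}
and assume that $N\le cn$. Throughout, $n$ is sufficiently large. Since $L\log(r+1)\le 2^{30c}\le(\log n)^{0.06}$, we have
\begin{equation}\label{e:small}
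L\le (r+1)^L\le h.
\end{equation}
We will find a set of exactly $k$ inputs, some of which can be switched off without changing the output.

The idea is as follows. If the inputs are switched on one at a time, each gate changes at most once. A typical input therefore changes only $\calO(c)$ gates, and its effect stops at gates that are already on or that stay off. We reproduce this situation with a small set of other inputs, called a mask. The difficulty is to do so when the total number of ones is exactly $k$. For this we go through the circuit in blocks of $b$ gates. The inputs masked at one stage are switched off to make room for the masks of the next stage. The following definition records what is carried between stages.

\begin{defn}\label{d:slack}
Let $t\ge1$ be an integer. The first $j$ gates \emph{have slack $t$} if there are sets $W\subseteq R\subseteq[n]$ with $|R|=k$ and $|W|\ge2t$, and a set $E$ of at most $n/40$ nodes with $g_N\notin E$, that satisfy the following. For every $Z\subseteq[n]$ with $|Z|\le t$ there is a set $W_Z\subseteq W$ with $|W_Z|\le|W|/(4t)$ such that
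\begin{equation}\label{e:slack}
v\big((R\cup Z)\setminus D\big)=v(R\cup Z)\qquad\text{for all } D\subseteq W\setminus W_Z \text{ and all } v\in\{g_1,\dots,g_j\}\setminus E.
\end{equation}
\end{defn}

For the next three lemmas, fix $0\le j<N$, put $j'=\min(j+b,N)$, and fix an integer $u$ with
\begin{equation}\label{e:u}
u\ge h,\qquad u^{17}\le n^{1/3}.
\end{equation}
We first construct the masks. Measuring a wire by the number of ones needed to switch it on goes back to \citet{Alekseev69}, and keeping only small certificates is an ingredient of the approximation method of \citet{Razborov85}.

\begin{lemma}\label{l:mask}
Let $R\subseteq[n]$ with $|R|=k$. There are a set $R_1\supseteq R$ with $|R_1\setminus R|\le u^{16}$, a set $X\subseteq[n]\setminus R_1$ with $|X|\ge n/5$, and for each $i\in X$ a set of nodes $A_i$, sets of gates $O_i$ and $Q_i$, and a mask $M_i\subseteq[n]\setminus\{i\}$, with the following properties.
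\begin{enumerate}[label=(\alph*)]
\item The sets $A_i$ are pairwise disjoint. Each consists of the input $i$ and at most $r$ of the gates $g_1,\dots,g_j$.
\item $O_i\cup Q_i$ is the set of gates among $g_1,\dots,g_{j'}$ that lie outside $A_i$ and have a predecessor in $A_i$. All of these gates are among $g_1,\dots,g_j$.
\item The set $B_i=M_i\cup\{i\}$ has at most $u$ elements, and $v(R_1\cup M_i)=1$ for every $v\in O_i$.
\item Say that $S\subseteq[n]$ \emph{exposes} $i$ if $v(R_1\cup B_i\cup S)=1$ for some $v\in Q_i$. Then every $S$ with $|S|\le u^9$ exposes at most $n/u^6$ elements of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $P\subseteq[n]$ and an integer $K\ge1$, define for each node $v$
\begin{equation}
\tau(v)=\tau_{P,K}(v)=\min\big\{i\in\{0,\dots,n\}:\ v(P\cup M)=1\text{ for some }M\subseteq[i]\text{ with }|M|\le K\big\},
\end{equation}
where $\min\emptyset=\infty$. This number cannot increase when $P$ or $K$ grows. An input $i\notin P$ has $\tau(i)=i$. For such an input, let $A_i$ consist of $i$ and those gates among $g_1,\dots,g_j$ that can be reached from $i$ by a directed path on which $\tau$ is constantly $i$. These sets are pairwise disjoint.

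Call $i\notin P$ \emph{light} if at most $r$ wires start in $A_i$ and none of them ends in $g_{j+1},\dots,g_{j'}$. By disjointness, the number of inputs outside $P$ that are not light is at most
\begin{equation}\label{e:light}
2N/r+2b\le n/10+n/20.
\end{equation}
Let $i$ be light, and let $v$ be a gate among $g_1,\dots,g_j$ that lies outside $A_i$ and has a predecessor in $A_i$. Then $\tau(v)\ne i$. Put $v$ in $O_i$ if $\tau(v)<i$, and in $Q_i$ if $\tau(v)>i$. For each $v\in O_i$ choose $M\subseteq[i-1]$ with $|M|\le K$ and $v(P\cup M)=1$, and let $M_i$ be the union of the chosen sets. Since $|O_i|\le r$,
\begin{equation}\label{e:B}
B_i=M_i\cup\{i\}\subseteq[i],\qquad |B_i|\le(r+1)K.
\end{equation}
Finally, for $F\subseteq[n]$ let
\[
\Gamma(F)=\{i\text{ light}:\ v(P\cup F\cup B_i)=1\text{ for some }v\in Q_i\}.
\]
This set grows with $F$. We now run Algorithm~\ref{alg:mask}, and call each pass through its outer loop a phase.

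\begin{algorithm}[ht]
\caption{Construction of the masks.}
\label{alg:mask}\small
\begin{algorithmic}
\STATE $P\leftarrow R$,\ \ $K\leftarrow1$
\LOOP
\STATE From $(P,K)$, determine the light inputs, their sets $A_i,O_i,Q_i,M_i$, and the map $\Gamma$.
\STATE $F\leftarrow\emptyset$ \hfill\textsf{\% The objects just determined stay fixed during the phase.}
\WHILE{some $S$ with $|S|\le u^9$ has $|\Gamma(F\cup S)\setminus\Gamma(F)|>n/u^6$}
\STATE $F\leftarrow F\cup S$
\ENDWHILE
\IF{$|\Gamma(F)|<n/10$}
\STATE \textbf{return} $R_1=P\cup F$ and $X=\{\text{light inputs}\}\setminus(F\cup\Gamma(F))$, with the current $A_i,O_i,Q_i,M_i$
\ENDIF
\STATE $P\leftarrow P\cup F$,\ \ $K\leftarrow(r+1)K$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

To bound the number of phases, let $\Pi$ be the set of pairs $(i,v)$ such that a directed path of length at most $r$ leads from the input $i$ to the gate $v$. The fan-in is at most two, so $|\Pi|\le2^rN\le c2^rn$. Let
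\[
\Phi(P,K)=\big|\{(i,v)\in\Pi:\ \tau_{P,K}(v)\le i\}\big|.
\]
Consider a phase that does not return. Let $i\in\Gamma(F)$, with witness $v\in Q_i$. There is a path from $i$ to $v$ whose wires all start in $A_i$, so $(i,v)\in\Pi$. We have $\tau_{P,K}(v)>i$ by the definition of $Q_i$, and $\tau_{P\cup F,(r+1)K}(v)\le i$ by \eqref{e:B}. Hence the phase raises $\Phi$ by at least $n/10$. There are thus at most $10c2^r+1\le L$ phases.

The inner loop runs at most $u^6$ times per phase, so $|F|\le u^{15}$. By \eqref{e:small} and \eqref{e:u}, this gives $|R_1\setminus R|\le Lu^{15}\le u^{16}$. In the last phase, $|B_i|\le(r+1)^L\le u$. By \eqref{e:light},
\[
|X|\ge n-k-u^{16}-\frac n{10}-\frac n{20}-\frac n{10}\ge\frac n5 .
\]
Properties (a) and (b) follow from lightness, and (c) follows from the choice of $M_i$ and monotonicity. An element of $X$ exposed by $S$ lies in $\Gamma(F\cup S)\setminus\Gamma(F)$, so the exit condition of the inner loop gives (d).
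\end{proof}

Property (d) says that a fixed set is unlikely to expose a random input. We will use many masks at once, and they might expose one another's inputs. The next lemma shows that this is exponentially unlikely to happen for many inputs together. Its proof is related to second moment arguments for the spread lemma \citep{Alweiss21,Mossel22}.

\begin{lemma}\label{l:sample}
In the setting of Lemma~\ref{l:mask}, let $X'\subseteq X$ with $|X'|\ge n/10$, and put $\ell=8u^5$ and $\gamma=1/(8u^3)$. Let $0\le q\le u^2$, let $S\subseteq[n]$ with $|S|\le u^9-q\ell u$, and draw $i_1,\dots,i_q$ independently and uniformly from $X'$. Then
\begin{equation}\label{e:sample}
\Pr\big[S\cup B_{i_1}\cup\dots\cup B_{i_q}\text{ exposes all of }i_1,\dots,i_q\big]\le\gamma^q .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $q$, for all admissible $S$ at once. The case $q=0$ is trivial. Let $q\ge1$, let $f$ be the probability in \eqref{e:sample}, and suppose that $f>\gamma^q$.

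Draw a $q\times\ell$ array of independent uniform elements of $X'$. Each $\beta\in[\ell]^q$ selects one entry from each row. Let $H_\beta$ be the event in \eqref{e:sample} for the selected entries, and let $Y$ be the number of $\beta$ for which $H_\beta$ occurs. Then $\Ex Y=\ell^qf$.

Suppose that $\beta$ and $\beta'$ agree in exactly $a$ rows. We claim that
\begin{equation}\label{e:pair}
\Pr[H_\beta\cap H_{\beta'}]\le f^2\gamma^{-a}.
\end{equation}
For $a=0$ the events are independent. For $a\ge1$, condition on the entries selected by $\beta$, and let $S'$ be the union of $S$ with the sets $B_i$ of the $a$ shared entries. Then $|S'|\le|S|+au\le u^9-(q-a)\ell u$. The event $H_{\beta'}$ implies the event in \eqref{e:sample} for $S'$ and the other $q-a$ entries selected by $\beta'$, which are still independent and uniform. By induction its conditional probability is at most $\gamma^{q-a}\le f\gamma^{-a}$. This proves \eqref{e:pair}.

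For each $\beta$ there are at most $\binom qa\ell^{q-a}$ such $\beta'$. Since $\ell\gamma=u^2\ge q$,
\[
\Ex Y^2\le(\ell^qf)^2\sum_{a=0}^q\binom qa(\ell\gamma)^{-a}=(\Ex Y)^2\,(1+u^{-2})^q\le e\,(\Ex Y)^2 .
\]
The Cauchy--Schwarz inequality gives $\Pr[Y>0]\ge1/e$.

On the other hand, let $S^*$ be the union of $S$ with the sets $B_i$ of all entries in rows $2,\dots,q$. Then $|S^*|\le u^9$, and $S^*$ is independent of the first row. If $Y>0$, then $S^*$ exposes some entry $i$ of the first row, by monotonicity and because the definition of exposure already includes $B_i$. By (d), this has probability at most $\ell\cdot10/u^6=80/u<1/e$, a contradiction.
\end{proof}

We can now pass from one block of gates to the next.

\begin{lemma}\label{l:step}
If the first $j$ gates have slack $u^{17}$, then the first $j'$ gates have slack $u$.
\end{lemma}

\begin{proof}
Put $t=u^{17}$, take $R$, $W$ and $E$ from Definition~\ref{d:slack}, and apply Lemma~\ref{l:mask} to $R$.

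\medskip\noindent\emph{Step 1: making room.}
For $i\in X$ let $Z_i=(R_1\setminus R)\cup M_i$. Then $|Z_i|\le u^{16}+u\le t$ and $R\cup Z_i=R_1\cup M_i$. A uniformly random $t$-element subset of $W$ meets $W_{Z_i}$ with probability at most $t|W_{Z_i}|/|W|\le1/4$. We can therefore fix $D_0\subseteq W$ with $|D_0|=t$ that is disjoint from $W_{Z_i}$ for at least $\frac34|X|\ge3n/20$ indices $i\in X$.

From these indices, discard those for which $O_i$ meets $E$. By (a) and (b), a gate belongs to $O_i$ for at most two values of $i$, so we discard at most $2|E|\le n/20$ indices. The remaining set $X'$ has at least $n/10$ elements. By (b), (c) and \eqref{e:slack},
\begin{equation}\label{e:on}
v\big((R_1\cup M_i)\setminus D_0\big)=1\qquad\text{for all }i\in X'\text{ and }v\in O_i.
\end{equation}

\noindent\emph{Step 2: choosing the inputs to mask.}
Let $p=4u^3$ and $s=u^2$, so that $\gamma=1/(2p)$. Draw $i_1,\dots,i_p$ independently and uniformly from $X'$, and put $B=B_{i_1}\cup\dots\cup B_{i_p}$. We claim that with positive probability both of the following hold:
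\begin{enumerate}[label=(\roman*)]
\item $i_a\notin B_{i_{a'}}$ whenever $a\ne a'$;
\item for every $Z\subseteq[n]$ with $|Z|\le u$, the set $Z\cup B$ exposes $i_a$ for fewer than $s$ positions $a\in[p]$.
\end{enumerate}
Condition (i) fails with probability at most $p^2u/|X'|\le160u^7/n<1/2$. For (ii), fix $Z$ and a set of $s$ positions, and condition on the draws at the other positions. Let $S$ be the union of $Z$ with the sets $B_i$ of those other draws. Then $|S|\le u+4u^4\le u^9-s\ell u$. By Lemma~\ref{l:sample}, the $s$ remaining draws are all exposed by $Z\cup B$ with probability at most $(2p)^{-s}$. A union bound over $Z$ and the positions shows that (ii) fails with probability at most
\[
(n+1)^u\,p^s\,(2p)^{-s}=\big((n+1)\,2^{-u}\big)^u<1/2 .
\]
Fix an outcome satisfying (i) and (ii), and let $W^*=\{i_1,\dots,i_p\}$. By (i), $|W^*|=p\ge2u$. Also $X\cap R_1=\emptyset$ and $i\notin M_i$, so (i) gives
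\begin{equation}\label{e:disjoint}
W^*\cap(R_1\cup M_i)=\emptyset\qquad\text{for all }i\in W^*.
\end{equation}

\noindent\emph{Step 3: restoring the count.}
We have $k\le|R_1\cup B|\le k+u^{16}+4u^4\le k+t$. Since $D_0\subseteq R_1$ has $t$ elements, we can delete elements of $D_0$ from $R_1\cup B$ to obtain a set $R^*$ with
\begin{equation}\label{e:sandwich}
|R^*|=k,\qquad (R_1\cup B)\setminus D_0\subseteq R^*\subseteq R_1\cup B .
\end{equation}
Then $W^*\subseteq R^*$. Let $E^*=\bigcup_{i\in W^*}A_i$. It has at most $p(r+1)\le4u^4\le n/40$ nodes, and it does not contain $g_N$ because $j<N$. For $|Z|\le u$, let $W^*_Z$ be the set of elements of $W^*$ exposed by $Z\cup B$. By (ii), $|W^*_Z|\le u^2=|W^*|/(4u)$.

\medskip\noindent\emph{Step 4: verifying \eqref{e:slack}.}
Let $|Z|\le u$ and $D\subseteq W^*\setminus W^*_Z$, and put $I=R^*\cup Z$. We show that, among the inputs and the gates $g_1,\dots,g_{j'}$, every node outside $\bigcup_{i\in D}A_i$ has the same value on $I$ and on $I\setminus D$.

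If not, let $v$ be the first such node whose two values differ. It is a gate, since the inputs that change belong to $D$. One of its predecessors also changes, and by minimality that predecessor lies in $A_i$ for some $i\in D$. By (b), $v\in O_i\cup Q_i$.
\begin{itemize}
\item If $v\in O_i$, then \eqref{e:disjoint} and \eqref{e:sandwich} give $(R_1\cup M_i)\setminus D_0\subseteq I\setminus D$. By \eqref{e:on}, both values of $v$ are $1$.
\item If $v\in Q_i$, then $v(R_1\cup B\cup Z)=0$, because $Z\cup B$ does not expose $i$. Since $I\subseteq R_1\cup B\cup Z$, both values of $v$ are $0$.
\end{itemize}
Either case is a contradiction. As $\bigcup_{i\in D}A_i\subseteq E^*$, the sets $R^*$, $W^*$ and $E^*$ show that the first $j'$ gates have slack $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $T=\lceil N/b\rceil\le50c$ and $t_0=h^{17^T}$. Since $17^{50}\le2^{205}$,
\[
\log t_0\le2^{205c}\log h\le(\log n)^{0.41}\big(\sqrt{\log n}+1\big)\le\tfrac13\log n .
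\]
In particular $2t_0\le\sqrt n\le k$. So the first $0$ gates have slack $t_0$: take any $k$-element set $R$, with $W=R$ and with $E$ and all $W_Z$ empty.

Apply Lemma~\ref{l:step} successively with $u=h^{17^{T-1}},\dots,h^{17},h$. Each of these values satisfies \eqref{e:u}, and we conclude that all $N$ gates have slack $h$. Take $Z=\emptyset$ in Definition~\ref{d:slack}. Since $|W\setminus W_\emptyset|\ge h$ and $g_N\notin E$, there are sets $D\subseteq R$ with
\begin{equation}\label{e:final}
|R|=k,\qquad |D|=h,\qquad g_N(R\setminus D)=g_N(R).
\end{equation}
A circuit that tests for at least $k$ ones outputs $1$ on $R$ and $0$ on $R\setminus D$. It must therefore have more than $cn$ gates.
\end{proof}

\begin{rmk}
Equation \eqref{e:final} proves more than the theorem states. For $\sqrt n\le k\le(n+1)/2$, the same number of gates is needed merely to distinguish inputs with $k$ ones from inputs with $k-\lceil2^{\sqrt{\log n}}\rceil$ ones.
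\end{rmk}

We end by returning to the projection operator. A \emph{monotone program} is a fixed sequence of operations on real inputs and earlier results $s,t$. Each operation is a constant, $\min(s,t)$, $\max(s,t)$, a combination $as+a't$ with constants $a,a'\ge0$, or the soft-shrinkage $\operatorname{sign}(s)\max(|s|-\theta,0)$ with a constant $\theta\ge0$.

\begin{cor}\label{c:proj}
Let $\sqrt n\le k\le n+1-\sqrt n$, fix the weights $d_i$, and add the bounds $0\le x_i\le\rho$ to \eqref{e:proj}, where $\rho=1/(k-\frac12)$. The multiplier $\alpha(\y)$ of the sum constraint is unique and nondecreasing in each $y_i$. Every monotone program that computes $\alpha(\y)$, exactly or with an error that is bounded over $\y\in\bbR^n$, has $\Omega(n\log\log n)$ operations.
\end{cor}

\begin{proof}
The KKT conditions give $x_i=\min(\rho,\max(y_i-d_i-\alpha,0))$, where $\alpha$ makes these numbers sum to $1=(k-\frac12)\rho$. Some $x_i$ must lie strictly between $0$ and $\rho$, so $\alpha$ is unique. The sum is nondecreasing in $\y$ and nonincreasing in $\alpha$, so $\alpha(\y)$ is nondecreasing.

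Let $\zeta$ be the $k$-th largest of the numbers $y_i-d_i$. The sum is at most $(k-1)\rho$ if $\alpha\ge\zeta$, and at least $k\rho$ if $\alpha\le\zeta-\rho$. Hence $\alpha(\y)$ is within $\rho+\max_id_i$ of the $k$-th largest entry of $\y$.

Let $\varphi(\y)$ be the output of the program. It follows that $\lim_{\lambda\to\infty}\varphi(\lambda\y)/\lambda$ is the $k$-th largest entry of $\y$. By induction over the operations, this limit is computed by the same program with all constant operations and all thresholds $\theta$ set to zero. On $\y\in\{0,1\}^n$, every value in the new program is nonnegative. Whether it is positive is a monotone Boolean function of whether its (at most two) arguments are positive. We obtain a monotone Boolean circuit of the same size that tests for at least $k$ ones, and Theorem~\ref{t:main} applies.
\end{proof}

With branching, the same multiplier can be found in $\calO(n)$ operations \citep{Brucker84}.

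\end{document}
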